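# Sharp limits to the asymptotic normality of the mean number of pairwise differences

Claude

*Autonomous unpublished manuscript*

**Abstract:** The mean proportion $\mathcal T_2$ of pairwise differences among $n$ independent sequences of $K$ sites underlies a neutrality test of Pinheiro, Pinheiro and Kiihl (2008). They state that mixing along the sequences makes $\mathcal T_2$ asymptotically normal however $n$ and $K$ grow. We determine when this is true, for $K\to\infty$, mean heterozygosity bounded away from zero, and standardization by the exact mean and variance. Normality holds uniformly over the populations with strong mixing rate $(a_k)$ if and only if $n\sum_{\varepsilon\sqrt K\le k\le K}a_k\to0$ for every $\varepsilon>0$. Under geometric mixing this means $\log n=o(\sqrt K)$, and for $n\ge K$ the worst-case Berry–Esseen error has exact order $\min(1,\log n/\sqrt K)$. Every fixed stationary population with rate $O(a_k)$ gives normality for all sample sizes if and only if $\sup_m\sum_{k=m}^{m^2}ka_k<\infty$, so the borderline rate is $1/(k^2\log k)$. Finally, if $\log n/\sqrt K\to\infty$, the worst-case size of the jackknife test under geometric mixing tends to one.

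## 1. Introduction

The Hamming distance, averaged over the pairs of a sample, is a basic measure of genetic diversity. For $n$ independent sequences this average, $\mathcal T_2$, is a $U$-statistic of degree 2 (Hoeffding [13]). Its kernel is itself an average over $K$ dependent sites, so a normal limit may come from the sequences, from the sites, or from both.

Pinheiro et al. [16] base a test of selective neutrality on $\mathcal T_2$. Under geometric strong mixing of the sites, they state that it is asymptotically normal when either or both of $n$ and $K$ diverge. They also give the Berry–Esseen rates $n^{-1/2}$ for fixed $K$ and $K^{-1/2}\log K$ for fixed $n$. One would like to weaken the mixing rate, and to have one error bound that covers all pairs $(n,K)$.

Related results assume something more, or concern a different regime. Hall [10] and Chen and Qin [5] treat varying kernels under moment and trace conditions, and Pinheiro et al. [17] treat degenerate contrasts of diversity measures. Ray Choudhury and Xie [19] study a pairwise kernel statistic with strongly mixing coordinates, for a fixed sample and a positive long-run variance. In Williams and Hafouta [21] the mixing is across observations.

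For sums of mixing variables, Rio [20] gives a Lindeberg theorem. Janson [15] removes all conditions on the growth of the variance for $m$-dependent arrays and asks for mixing analogues. Hafouta [8, 9] treats strongly mixing arrays whose variance need not grow linearly. For bounded stationary sequences, the classical borderline power rate is $k^{-1}$ (see Bradley [2, 3]).

We find the exact limits for $\mathcal T_2$, assuming only mixing and a positive lower bound on the mean heterozygosity. The obstruction is that a larger sample can destroy normality. As $n$ grows, the fluctuations due to common nucleotides may average out, leaving those due to a few rare, long tracts. Under geometric mixing this can happen exactly when $\log n$ is not $o(\sqrt K)$, even for one fixed population. Thus the unrestricted statement in [16] is false. For a fixed stationary population it is true, and it remains true down to the rate $1/(k^2\log k)$. Any rate larger than this by a factor tending to infinity admits a counterexample with $n=o(K)$.

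Section 2 fixes the notation and Section 3 constructs the populations used as examples. Section 4 contains the limit theorems and error bounds. Section 5 applies them to specific rates and to the jackknife test.

## 2. The mean number of pairwise differences

A *population* is a law $P$ on $\{\mathtt A,\mathtt C,\mathtt G,\mathtt T\}^{\mathbb N}$. As in [16], let $\mathbf X_1,\dots,\mathbf X_n$, $n\ge2$, be independent with law $P$ and observed at the first $K$ sites. Put $\Pi_{ck}=P(X_{1k}=c)$ and

$$D_{ij}=\frac1K\sum_{k=1}^K\mathbb I(X_{ik}\ne X_{jk}),\qquad \mathcal T_2=\binom n2^{-1}\sum_{i<j}D_{ij},\qquad \mathcal H_K=E\mathcal T_2=1-\frac1K\sum_{k,c}\Pi_{ck}^2 .$$

Consider the vectors $\Pi=(\Pi_{ck})$ and $Y_i=(\mathbb I(X_{ik}=c)-\Pi_{ck})$ in $\mathbb R^{4K}$, and let $\Sigma$ be the covariance matrix of $Y_1$. Write $g_i=\langle\Pi,Y_i\rangle$, $h_{ij}=\langle Y_i,Y_j\rangle$, $g=g_1$, $h=h_{12}$ and $v=Eg^2$. The H-decomposition is

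$$W:=\frac{nK}2(\mathcal H_K-\mathcal T_2)=L+Q,\qquad L=\sum_ig_i,\qquad Q=\frac1{n-1}\sum_{i<j}h_{ij}.\tag{2.1}$$

Here $g$ and $h$ are sums of $K$ centered site terms, bounded by 1 and 2 respectively. Since $Eh^2=\operatorname{tr}\Sigma^2$ and $\operatorname{tr}\Sigma=K\mathcal H_K$,

$$B^2:=\operatorname{Var}W=nv+\frac n{2(n-1)}\operatorname{tr}\Sigma^2\ \ge\ \frac{K\mathcal H_K^2}8.\tag{2.2}$$

Let $\Delta_{n,K}(P)$ be the Kolmogorov distance between $N(0,1)$ and $(\mathcal T_2-\mathcal H_K)/\sqrt{\operatorname{Var}\mathcal T_2}=-W/B$.

The strong mixing coefficient $\alpha(k)$ is the supremum of $|P(F\cap F')-P(F)P(F')|$ over all $s$, all events $F$ determined by the sites up to $s$, and all events $F'$ determined by the sites from $s+k$ on. For a sequence of finite length $N$ it is zero when $k\ge N$. We use three standard facts (Bradley [2], Vol. 1).

- Variables bounded by 1 and separated by lag $k$ have covariance at most $4\alpha(k)$ in modulus, or $16\alpha(k)$ if they are complex.
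- The coefficients of a vector of independent sequences are at most the sums of the individual coefficients.
- If two $\sigma$-fields are independent conditionally on an event of probability at least $1-\delta$, their coefficient is at most $2\delta$. This follows by decomposing a covariance according to whether the event occurs.

The letters $c,C$ denote positive constants that do not depend on $n$ or $K$. Bounding the row sums of $\Sigma$ gives

$$\|\Sigma\|\le C\Big(1+\sum_{k<K}\alpha(k)\Big),\qquad \operatorname{Var}Q\le K\|\Sigma\|.\tag{2.3}$$

In the notation of [16], $v=K^2\sigma_1^2$. The Liapounov argument given there, in (4.9), needs $v\ge cK$. This does not follow from mixing and $\sigma_1>0$, and we make no assumption on $v$.

## 3. Populations with rare tracts

We turn auxiliary sequences into nucleotides in two ways.

**Switch coding.** Let $(R_k)$ be a 0–1 sequence with $P(R_k=1)=p_k$, and let $(U_k)$ be independent fair signs, independent of $(R_k)$. Site $k$ carries $\mathtt A$ or $\mathtt C$ if $R_k=0$, and $\mathtt G$ or $\mathtt T$ if $R_k=1$. The sign $U_k$ chooses between the two letters. Then

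$$\mathbb I(X_{ik}=X_{jk})=\tfrac12\mathbb I(R_{ik}=R_{jk})(1+U_{ik}U_{jk}),\qquad \mathcal H_K=\frac12+\frac1K\sum_{k=1}^Kp_k(1-p_k).\tag{3.1}$$

**Height coding.** Let $(\eta_k)$ be an integer sequence whose steps $\eta_k-\eta_{k-1}$ equal $1,0,-1$ with probabilities $4/11,3/11,4/11$, for every $k$. Site $k$ carries $\mathtt A$ if the step is 1, $\mathtt C$ if it is 0, and $\mathtt G$ or $\mathtt T$, by an independent fair coin, if it is $-1$. The frequencies at each site are $(4,3,2,2)/11$, and their squares add up to $3/11$. The site term of $g$ is therefore the step divided by 11, so

$$\mathcal H_K=8/11,\qquad g=(\eta_K-\eta_0)/11.\tag{3.2}$$

**Tracts.** Let $w=(w_\ell)$ be nonnegative and summable. Give each interval of $\ell$ consecutive integers an independent Poisson multiplicity of mean $w_\ell/\ell$. We call the resulting intervals *tracts with profile $w$*. The mean number of tracts containing two given sites at distance $k\ge0$ is

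$$\kappa(k)=\sum_\ell w_\ell(1-k/\ell)^+\le\sum_{\ell>k}w_\ell.\tag{3.3}$$

Let $R_k$ indicate that some tract contains $k$, and let $P_w$ be the stationary population obtained by switch coding. Given that no tract contains both $s$ and $s+k$, the sites up to $s$ are independent of those from $s+k$ on. Hence $P_w$ has

$$\alpha(k)\le2\kappa(k),\qquad p_k=p=1-e^{-\kappa(0)},\qquad \operatorname{Cov}(R_k,R_l)=e^{-2\kappa(0)}\big(e^{\kappa(|k-l|)}-1\big).\tag{3.4}$$

A *rate* is a nonincreasing sequence $a=(a_k)$ of nonnegative numbers. Given integers $m\le M$, put $d_\ell=a_\ell-a_{\ell+1}$ for $m\le\ell<M$, $d_M=a_M$, and $d_\ell=0$ otherwise. We call $d$ the *profile of $a$ on $[m,M]$*. Summation by parts gives

$$\sum_{\ell\ge k}d_\ell\le a_k,\qquad \sum_\ell\ell d_\ell\ge\sum_{k=m}^Ma_k,\qquad \sum_\ell\ell^2d_\ell\ge\sum_{k=m}^Mka_k.\tag{3.5}$$

## 4. Asymptotics of the mean number of pairwise differences

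Since $v$ may be far smaller than $K$, we need inequalities in terms of the actual variance of a mixing sum. The first one adapts the stopping arguments of Ottaviani and Hoffmann-Jørgensen [14].

**Lemma 1.** *Let $S=\xi_1+\dots+\xi_N$, where the terms are centered, bounded by 1, and have mixing coefficients $\alpha$. Let $V$ be the largest variance of a sum of consecutive terms. Then $V\le ES^2+16\sum_kk\alpha(k)$. Moreover, with $C$ absolute, every integer $m\ge1$ satisfies*

$$E[S^2;|S|>26m]\le C\frac{V^3}{m^4}+CN\sum_{r\ge m}\alpha(r),\tag{4.1}$$

$$ES^4\le C(m^2+V)ES^2+CN\sum_{r\ge m}r^2\alpha(r).\tag{4.2}$$

*Proof.* At most $2k$ pairs at distance $k$ join an interval to its complement. Expanding $ES^2$ over these two sets gives the bound on $V$.

Next we show that, for every integer $r\ge1$,

$$P(|S|>13r)\le8V^2ES^2/r^6+8N\alpha(r)/r.\tag{4.3}$$

Put $u=V/r^2$ and $\rho=N\alpha(r)/r$. If $u>1/2$, Chebyshev's inequality suffices, so assume $u\le1/2$. Let $S_j$ be the sum of the first $\min(jr,N)$ terms, and let $S^*=\max_j|S_j|$.

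If $j$ is the first index with $|S_j|>3r$, then $|S|>r$ or $|S-S_{j+1}|>r$. The latter event is separated by a lag greater than $r$ from the first $jr$ terms, and it is possible for at most $N/r$ indices $j$. Summing over $j$ gives $P(S^*>3r)\le ES^2/r^2+uP(S^*>3r)+\rho$. Thus

$$P(S^*>3r)\le2ES^2/r^2+2\rho .$$

The same argument, applied to a terminal segment, gives $P(\max_{l>j}|S_l-S_j|>3r)\le2u+2\rho$.

Now let $x>0$ and let $j$ be the first index with $|S_j|>x$. Then $|S_{j+1}|\le x+2r$, so $S^*>x+5r$ forces $\max_{l>j+1}|S_l-S_{j+1}|>3r$. Summing over $j$ again,

$$P(S^*>x+5r)\le(2u+2\rho)P(S^*>x)+\rho\le2uP(S^*>x)+3\rho .$$

Taking $x=3r$ and then $x=8r$ proves (4.3).

For $q=2,4$ we have $E[|S|^q;|S|>26m]\le C\sum_{r\ge m}r^{q-1}P(|S|>13r)$. The case $q=2$ gives (4.1). The case $q=4$ gives (4.2) with $m^2+V^2/m^2$ in place of $m^2+V$. Replacing $m$ by $\max(m,\lceil\sqrt V\rceil)$ finishes the proof. ∎

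The next lemma uses blocks of prescribed variance, as in Hafouta [8, 9]. It extends the case of bounded summands in Janson [15] to strong mixing.

**Lemma 2.** *Consider a triangular array of sums as in Lemma 1, with terms bounded by a fixed constant. Suppose that $b\to\infty$, $ES^2=O(b^2)$ and*

$$\frac N{b^2}\sum_{k\ge\varepsilon b}\alpha(k)\to0\quad\text{for every }\varepsilon>0.$$

*Then $Ee^{\mathrm itS/b}-\exp(-t^2ES^2/2b^2)\to0$ for every $t$, and $S^2/b^2$ is uniformly integrable.*

*Proof.* We may assume that the bound is 1. A diagonal argument provides integers $m\to\infty$ with $m=o(b)$ and $N\sum_{k\ge m/2}\alpha(k)=o(m^2)$. In particular $N\alpha(m)/m\to0$. Put $A=\sqrt{mb}$.

Going from left to right, extend a block until its sum first has standard deviation at least $A$, leave a gap of $m$ terms, and repeat. The last block or gap may be incomplete. Let $Z_1,\dots,Z_q$ be the block sums, $S'=\sum_jZ_j$ and $S''=S-S'$.

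Complete blocks have at least $A\ge m$ terms. Hence the covariances between distinct blocks, and those between distinct gaps, add up to $o(m^2)$ in absolute value. It follows that

$$ES'^2=\sum_jEZ_j^2+o(m^2)\ge(q-1)A^2-o(m^2),\qquad ES''^2\le qm^2+o(m^2).$$

Since $ES'^2\le2ES^2+2ES''^2$ and $m=o(A)$, we get $q=O(b/m)$. Consequently $ES''^2=o(b^2)$ and $\sum_jEZ_j^2=ES^2+o(b^2)$.

The characteristic function of $S'$ differs from the product of those of the $Z_j$ by at most $16(q-1)\alpha(m)\le16N\alpha(m)/m\to0$. Within a block, initial sums have standard deviation at most $A+1$, so $V\le4(A+1)^2$. By (4.1),

$$\sum_jE[Z_j^2;|Z_j|>\varepsilon b]\le C_\varepsilon\frac{qA^6}{b^4}+CN\sum_{r\ge\lfloor\varepsilon b/26\rfloor}\alpha(r)=o(b^2).$$

Lindeberg's theorem gives the first assertion. Along any subsequence on which $ES^2/b^2$ converges, $S/b$ thus converges in law, and its second moment converges to that of the limit. This gives the uniform integrability. ∎

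We now show that $Q$ contributes an independent normal component, whether or not $L$ is asymptotically normal. The martingale in the proof is that of Hall [10].

**Lemma 3.** *Let $n,K\to\infty$ along any sequence, with a population that may vary. Suppose that $\liminf\mathcal H_K>0$ and that $\sum_{\varepsilon\sqrt K\le k\le K}\alpha(k)\to0$ for every $\varepsilon>0$. Then*

$$Ee^{\mathrm itW/B}-Ee^{\mathrm itL/B}\exp(-t^2\operatorname{Var}Q/2B^2)\to0\quad\text{for every }t.\tag{4.4}$$

*Moreover, $\Delta_{n,K}\to0$ if and only if*

$$nB^{-2}E[g^2;|g|>\varepsilon B]\to0\quad\text{for every }\varepsilon>0.\tag{4.5}$$

*Proof.* By (2.2) and (2.3), $B^2\ge cK$ and $\|\Sigma\|=o(B)$. The site terms of $h$ have coefficients at most $2\alpha$, and $Eh^2\le2B^2$. By Lemma 2, $h^2/B^2$ is uniformly integrable.

Put $x_j=g_j/B$, $y_j=\sum_{i<j}h_{ij}/((n-1)B)$ and $s_j^2=Ey_j^2$. Then $W/B=\sum_j(x_j+y_j)$, $Ex_j^2\le1/n$ and $s_j^2=O(1/n)$. Write $E_j$ for expectation given $\mathbf X_1,\dots,\mathbf X_{j-1}$. Three estimates hold uniformly in $j$.

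First, $ny_j^2$ is uniformly integrable. To see this, split each $h_{ij}/B$ by truncation at a large constant, and center both parts conditionally on $\mathbf X_j$. Given $\mathbf X_j$, the summands are independent. The first part of $\sqrt n\,y_j$ then has a bounded fourth moment, and the second has an arbitrarily small second moment.

Second, $E|E_jy_j^2-s_j^2|=o(1/n)$. Indeed,

$$E_jy_j^2=\frac1{(n-1)^2B^2}\sum_{i,l<j}\langle Y_i,\Sigma Y_l\rangle .$$

The part with $i\ne l$ is centered and has $L^2$ norm at most $C(\operatorname{tr}\Sigma^4)^{1/2}/(nB^2)\le C\|\Sigma\|/(nB)$. The variables $\langle Y_i,\Sigma Y_i\rangle/B^2=E[h_{ij}^2\mid\mathbf X_i]/B^2$ are independent and uniformly integrable. Their centered sum therefore has $L^1$ norm $o(n)$.

Third, $E|E_j(e^{\mathrm itx_j}y_j)|=o(1/n)$. Let $z=E[(e^{\mathrm itx_j}-1)Y_j]$. The Cauchy–Schwarz inequality, applied to the real and imaginary parts, gives $|z|^2\le t^2\|\Sigma\|/n$. The conditional expectation equals $\sum_{i<j}\langle Y_i,z\rangle/((n-1)B)$, whose $L^2$ norm is at most $|t|\,\|\Sigma\|/((n-1)B)$.

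Now use the inequality

$$\big|e^{\mathrm it(x+y)}-e^{\mathrm itx}(1+\mathrm ity)+t^2y^2/2\big|\le C_ty^2\min(1,|x|+|y|).$$

At $(x_j,y_j)$ the right side has mean $o(1/n)$, by the first estimate. With the other two estimates, we obtain

$$E\big|E_je^{\mathrm it(x_j+y_j)}-e^{-t^2s_j^2/2}Ee^{\mathrm itx_j}\big|=o(1/n).$$

Conditioning successively for $j=n,\dots,1$ proves (4.4), since $\sum_js_j^2=\operatorname{Var}Q/B^2$.

The exponential factor in (4.4) is bounded below. Hence $\Delta_{n,K}\to0$ if and only if $Ee^{\mathrm itL/B}-\exp(-t^2nv/2B^2)\to0$ for all $t$. This is equivalent to (4.5), by the Lindeberg–Feller theorem along subsequences on which $nv/B^2$ converges. If that limit is zero, both conditions hold trivially. ∎

Fix $H\in(0,1/2]$. Let $\mathcal P_K(a)$ be the class of populations with $\mathcal H_K\ge H$ and $\alpha(k)\le a_k$ for all $k$. Put

$$\Delta^*_{n,K}(a)=\sup_{P\in\mathcal P_K(a)}\Delta_{n,K}(P).$$

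**Theorem 1.** *Let $a$ be any rate and $n=n_K\ge2$ any sequence. As $K\to\infty$, $\Delta^*_{n,K}(a)\to0$ if and only if*

$$n\sum_{\varepsilon\sqrt K\le k\le K}a_k\to0\quad\text{for every }\varepsilon>0.\tag{4.6}$$

*Proof.* Assume (4.6), and choose any population from $\mathcal P_K(a)$ for each $K$. Then $B^2\ge cK$. By passing to subsequences, we may assume that $n$ is constant or tends to infinity.

If $n$ is constant, $W$ is a sum of $K$ bounded site terms with coefficients at most $n\alpha$. Lemma 2 applies with $b=B$.

If $n\to\infty$, lay the $n$ observed sequences end to end. This represents $L$ as a sum of $N=nK$ bounded terms. Their coefficients are at most $a_k$, and vanish for $k\ge K$. By (4.6), Lemma 2 applies with $b=B$, and (4.4) gives $\Delta_{n,K}\to0$.

Conversely, suppose that $n\sum_{k=m}^Ka_k\ge\delta>0$ along a subsequence, where $m=\lceil\varepsilon\sqrt K\rceil$. Let $d$ be the profile of $a$ on $[m,K]$. Take $w=\lambda d$, with $\lambda$ determined by $n\sum_\ell\ell w_\ell=\delta/2$. By (3.5), $\lambda\le1/2$. Thus $P_w\in\mathcal P_K(a)$ by (3.1) and (3.3)–(3.5). Also $p\le\delta/(2nm)$.

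For $\ell\le K$, at most $2K$ intervals $I$ of length $\ell$ meet $[1,K]$, and the sizes $|I\cap[1,K]|$ add up to $K\ell$. The sum of the squared sizes therefore lies between $K\ell^2/2$ and $K\ell^2$. Since $\kappa(0)\to0$, (3.4) gives

$$\operatorname{Var}\sum_{k=1}^KR_k\sim\sum_{k,l=1}^K\kappa(|k-l|)\asymp K\sum_\ell\ell w_\ell\asymp K/n.$$

Put $\tilde R_{ik}=R_{ik}-p$. By (3.1), $W=L+Q_0+Q_1+Q_2$, where

$$L=-\frac{1-2p}2\sum_{i,k}\tilde R_{ik},\qquad Q_0=\frac1{2(n-1)}\sum_{i<j}\sum_kU_{ik}U_{jk},$$

$$Q_1=\frac1{n-1}\sum_{i<j}\sum_k\tilde R_{ik}\tilde R_{jk},\qquad Q_2=-\frac1{2(n-1)}\sum_{i<j}\sum_k\mathbb I(R_{ik}\ne R_{jk})U_{ik}U_{jk}.$$

The covariances in (3.4) lie in $[0,p]$, so $EQ_1^2\le p\operatorname{Var}\sum_kR_k=o(K)$. Also $EQ_2^2\le Kp/2=o(K)$. The variables $L$ and $Q_0$ are independent, and both have variance of exact order $K$. Finally, $L\le nKp/2\le C\sqrt K$.

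Suppose that $W/B$ tends to $N(0,1)$. Pass to a subsequence on which $L/B$ and $Q_0/B$ converge in law. By Cramér's decomposition theorem, each limit is normal or constant. The limit of $L/B$ is bounded above, so it is constant. The limit of $Q_0/B$ then has variance 1. This contradicts Fatou's lemma, because $\limsup EQ_0^2/B^2<1$. ∎

The rate of convergence can be assessed as well.

**Theorem 2.** *Let either $a_k=\gamma^k$ with $0<\gamma<1$ and $m_n=\log n$, or $a_k=k^{-\beta}$ with $\beta>3$ and $m_n=n^{1/(\beta-1)}$. There are constants $c,C$, depending only on $a$ and $H$, such that for all $n,K\ge C$,*

$$c\min\Big(1,\frac{m_n}{\sqrt K}\Big)\le\Delta^*_{n,K}(a)\le C\Big(\frac1{\sqrt n}+\frac{m_n}{\sqrt K}\Big).\tag{4.7}$$

*In particular, $\Delta^*_{n,K}(a)\asymp\min(1,m_n/\sqrt K)$ for $n\ge K\ge C$.*

*Proof.* For the upper bound we use the Kolmogorov bound for Hoeffding decompositions of Privault and Serafin [18] (Theorem 6.2 of the first arXiv version). For the decomposition (2.1) it gives, with an absolute constant,

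$$\Delta_{n,K}^2\le\frac C{B^4}\Big\{nEg^4+\frac{Eh^4}n+E\big(E[h_{13}h_{23}\mid\mathbf X_1,\mathbf X_2]\big)^2+nE\big(E[g_2h_{12}\mid\mathbf X_1]\big)^2\Big\}.$$

The last two terms in braces equal $\operatorname{tr}\Sigma^4$ and $n\langle\Pi,\Sigma^3\Pi\rangle$. Their sum is at most $2\|\Sigma\|^2B^2\le CB^2$.

Choose an integer $m\asymp m_n$ with $n\sum_{r\ge m}r^2a_r\le Cm^2$. Since $\sum_kka_k<\infty$ and $K\le CB^2$, Lemma 1 gives

$$nEg^4\le C(m^2+v)nv+CKm^2\le C(m^2B^2+B^4/n).$$

Applied to $h/2$ with $m=1$, it gives $Eh^4\le CB^4$. Thus $\Delta_{n,K}^2\le C(1/n+m_n^2/B^2)$, which proves the upper bound.

For the lower bound we use the reverse inequality of Hall and Barbour [11]. Let $\xi_b$ be independent and centered, with variances adding up to 1, and let $\Delta$ be the Kolmogorov distance of their sum from $N(0,1)$. Their theorem states that

$$\sum E[\xi_b^2;|\xi_b|>1]+\sum E[\xi_b^4;|\xi_b|\le1]+\Big|\sum E[\xi_b^3;|\xi_b|\le1]\Big|\le C\Big(\Delta+\sum(E\xi_b^2)^2\Big).$$

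In particular,

$$\Big|\sum E\xi_b^3\Big|\le C\Big(\Delta+\sum E\xi_b^4\Big).\tag{4.8}$$

Put $m=\lfloor c_0\min(m_n,\sqrt K)\rfloor$ and $p=1/(4nm)$, with $c_0$ a small constant. Then $2p\le a_m$. Cut the first $K$ sites into blocks of length $m$. Let $R$ be constant on each complete block, equal to 1 with probability $p$, independently between blocks. Let $R=0$ elsewhere. Switch coding gives a population with $\alpha(k)\le2p\,\mathbb I(k<m)$, so it belongs to $\mathcal P_K(a)$.

Now $W$ is a sum of independent block terms $W_b$. For a complete block, let $\nu\sim\mathrm{Bin}(n,p)$ count the sequences with $R=1$, and put $Z=\nu(n-\nu)/(n-1)$. By (3.1),

$$W_b=F+F',\qquad F=-\frac m2(Z-EZ),$$

where, given $R$, $F'$ is a sum of $m$ independent centered site terms. Each of these has the form $(s_0^2+s_1^2-n)/(4(n-1))$, with $s_0,s_1$ sums of at most $n$ fair signs, and so has a bounded fourth moment. The conditional second and third moments of $F'$ are therefore $O(m)$, and its conditional fourth moment is $O(m^2)$.

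We have $0\le Z\le\nu$, with $Z=1$ when $\nu=1$, and $np=1/(4m)$. Hence $E|F|\le1/4$, $EF^2\le Cm$ and $EF^4\le Cm^3$. Moreover,

$$E(Z-EZ)^3\ge(3/4)^3P(\nu=1)-(np)^3\ge np/4 .$$

It follows that $EW_b^2\le Cm$, $EW_b^3\le-m^2/128+Cm$ and $EW_b^4\le Cm^3$. An incomplete block has only the part $F'$.

For large $n$ and $K$, $m$ is large. Since $B^2\asymp K$, (4.8) gives $\Delta_{n,K}\ge cm/\sqrt K-Cm^2/K$, with absolute constants. A small enough $c_0$ proves the lower bound. ∎

The examples so far change with $K$. For geometric mixing, the setting of [16], the same threshold is attained by a single population.

**Theorem 3.** *Let $0<\gamma<1$ and $n=n_K\ge2$. If $\log n=o(\sqrt K)$, then $\Delta_{n,K}(P)\to0$ for every population $P$ with $\alpha(k)=O(\gamma^k)$ and $\liminf\mathcal H_K>0$. Otherwise there is such a population for which no deterministic centering and scaling makes $\mathcal T_2$ tend to $N(0,1)$.*

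*Proof.* The first assertion follows from Theorem 1. For the second, $\log n_K\ge c\sqrt K$ for infinitely many $K$. We may assume that infinitely many of them are even, since a monomorphic site placed in front shifts $K$ by one and leaves $W$ unchanged.

Choose such even $K_j$, and even $m_j\sim\varepsilon\sqrt{K_j}$, so that the intervals $J_j=[K_j-m_j,K_j+m_j]$ are disjoint subsets of $[2,\infty)$. With $\varepsilon$ small and $K_1$ large, we have $p_j:=1/n_{K_j}\le\gamma^{2m_j+1}$. Let $\zeta_j$ be independent, equal to $\pm1$ with probability $p_j/2$ each and to 0 otherwise.

If $\zeta_j\ne0$, put $\eta_k=\zeta_j(m_j-|k-K_j|)$ on $J_j$. At all remaining even sites put $\eta_k=0$. At all remaining odd sites take independent symmetric values in $\{0,\pm1\}$. The probability of 0 is taken to be $3/(11(1-p_j))$ inside $J_j$, and $3/11$ outside these intervals.

Every step is symmetric and vanishes with probability $3/11$, so height coding applies. At a lag $k\ge2$, past and future share at most one of the underlying independent variables. That variable is some $\zeta_j$ with $k\le2m_j+1$. Conditioning on $\zeta_j=0$ gives $\alpha(k)\le2\gamma^k$.

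At $K=K_j$, (3.2) gives $g=m_j\zeta_j/11$. In particular $\sigma_1>0$. The variable $11L/m_j$ tends in law to $N_1-N_2$, where $N_1,N_2$ are independent Poisson variables of mean $1/2$. By (2.2) and (2.3), $B\asymp m_j$.

By (4.4), along a subsequence $W/B$ tends to $c_1(N_1-N_2)$ plus an independent normal variable, with $c_1>0$. This limit has a positive fourth cumulant, so it is neither normal nor constant. The convergence of types theorem completes the proof. ∎

For a fixed stationary population, a moderate mixing rate does suffice for all sample sizes.

**Theorem 4.** *For any rate $a$, the following are equivalent.*

1. *Every stationary population with $\mathcal H_1>0$ and $\alpha(k)=O(a_k)$ satisfies $\sup_{n\ge2}\Delta_{n,K}(P)\to0$ as $K\to\infty$.*
2. *The rate satisfies*
$$\sup_{m\ge1}\sum_{k=m}^{m^2}ka_k<\infty.\tag{4.9}$$

*If (4.9) fails, normality fails for one such population along a sequence with $n\to\infty$ and $n=o(K)$.*

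*Proof that (4.9) is sufficient.* Since $m^2a_{2m}\le\sum_{k=m}^{2m}ka_k$, we have $\alpha(k)=O(k^{-2})$. Theorem 1 covers constant $n$, so it remains to verify (4.5) when $n,K\to\infty$. As $B^2\ge nv$, it is enough that $g=0$ or

$$E[g^2;|g|>\varepsilon B]/v\to0.\tag{4.10}$$

The covariances are summable, so $v/K$ has a limit. If it is positive, Lemma 2 makes $g^2/K$ uniformly integrable, and $B^2\ge cnK$ gives (4.10).

Suppose then that $v=o(K)$. We first show that $g$ telescopes, by Gordin's martingale method in $L^1$ (see Esseen and Janson [6]). Extend the stationary sequence to $\mathbb Z$ and write $g=f_1+\dots+f_K$ as the sum of its site terms. Put

$$\Gamma_j=\sum_{k>j}E[f_k\mid X_l,\ l\le j].$$

The $k$th term has $L^1$ norm at most $4\alpha(k-j)$, so the series converges in $L^1$. The variables $M_j=f_j+\Gamma_j-\Gamma_{j-1}$ are stationary martingale differences, and

$$E|M_1+\dots+M_K|\le\sqrt v+2E|\Gamma_0|=o(\sqrt K).$$

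Burkholder's inequality [4] states that $xP(\sum_{j\le K}M_j^2>x^2)\le3E|M_1+\dots+M_K|$ for $x>0$. Hence $K^{-1}\sum_{j\le K}\min(M_j^2,1)\to0$ in probability, and so in mean. By stationarity $M_j=0$, that is, $f_j=\Gamma_{j-1}-\Gamma_j$.

The same argument in reversed time gives $f_j=\Gamma'_j-\Gamma'_{j-1}$, where $\Gamma'_j=\sum_{k\le j}E[f_k\mid X_l,\ l>j]$. The variable $\Gamma_j+\Gamma'_j$ is shift invariant. It is therefore constant, since strong mixing implies ergodicity. Thus $\Gamma_j$ is a function of the sites up to $j$, and also a function of the sites after $j$.

Since $|\Gamma_r-\Gamma_0|\le r$, this yields

$$P(|\Gamma_0|>2r)=P(|\Gamma_0|>2r,\ |\Gamma_r|>r)\le P(|\Gamma_0|>2r)P(|\Gamma_0|>r)+\alpha(r).$$

For large $r$, therefore, $P(|\Gamma_0|>2r)\le2\alpha(r)$. As $g=\Gamma_0-\Gamma_K$, we get $P(|g|>4r)\le4\alpha(r)$ for large $r$, uniformly in $K$.

By mixing, $(\Gamma_0,\Gamma_K)$ tends in law to a pair of independent copies of $\Gamma_0$. Fatou's lemma gives $\liminf v\ge2\operatorname{Var}\Gamma_0$.

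If $\operatorname{Var}\Gamma_0=0$, then $g=0$. If this variance is positive and finite, then $g^2\le2\Gamma_0^2+2\Gamma_K^2$ is uniformly integrable, and (4.10) follows.

If it is infinite, then $v\to\infty$. Put $m=\lfloor\varepsilon B/8\rfloor$. By (2.2), $K\le m^4$ for large $K$. Since $|g|\le K$,

$$E[g^2;|g|>\varepsilon B]\le C\sum_{m\le r\le K}rP(|g|>4r)\le C\sum_{r=m}^{m^4}ra_r\le C,$$

by two applications of (4.9). Again (4.10) follows.

*Proof that (4.9) is necessary.* We superpose rare excursions at widely separated scales, an idea used for partial sums by Herrndorf [12] and Giraudo and Volný [7].

If (4.9) fails, put $m_0=100$ and choose $m_j\ge8^jm_{j-1}^2$ with $\sum_{k=m_j}^{m_j^2}ka_k\ge8^j$. Let $w^{(j)}$ be the multiple of the profile of $a$ on $[m_j,m_j^2]$ for which $\sum_\ell\ell^2w^{(j)}_\ell=4^j$. By (3.5), the multiplier is at most $2^{-j}$. Also $\sum_\ell w^{(j)}_\ell\le4^j/m_j^2$ and $\sum_\ell\ell w^{(j)}_\ell\le4^j/m_j$. Thus $w=\sum_{j\ge1}w^{(j)}$ satisfies

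$$\sum_{\ell\ge k}w_\ell\le a_k,\qquad\sum_\ell\ell w_\ell<\infty,\qquad\sum_\ell w_\ell<10^{-3}.\tag{4.11}$$

Take tracts with profile $w$ and call them *long*. Those with lengths in $[m_j,m_j^2]$ have *level* $j$. Independently, make each interval of length 9 a *short* tract with probability $\pi$. Define

$$\eta_k=\max_I\operatorname{dist}(k,\mathbb Z\setminus I),$$

where the maximum is over all tracts. This sequence is stationary and integrable, with steps in $\{0,\pm1\}$. The steps have mean zero, so $1$ and $-1$ are equally likely.

We choose $\pi$ so that $P(\eta_1=\eta_0)=3/11$. This probability is a polynomial in $\pi$. The long tracts change it by at most $0.002$. Without them, $\eta_k=(5-\delta_k)^+$, where $\delta_k$ is the distance from $k$ to the nearest center of a short tract. For $\pi=1$ the probability is then 1. For $\pi=1/3$ it is at most

$$P(\delta_0=\delta_1)+P(\delta_0\ge5)=\frac\pi{2-\pi}+(1-\pi)^9<0.23 .$$

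The required $\pi$ therefore exists, and we apply height coding. For $k\ge10$, condition on no long tract containing both $s$ and $s+k-1$. By (3.3), $\alpha(k)\le2\sum_{\ell\ge k}w_\ell$. By (4.11), $\alpha(k)=O(a_k)$ and $\sum_k\alpha(k)<\infty$.

Take $K=m_j^2$ and $n=\lceil K/4^j\rceil$, so that $n\to\infty$ and $n=o(K)$. We always have $|\eta_K-\eta_0|\le K$. A tract of level above $j$ contains $0$ or $K$ with probability at most $2\sum_{i>j}4^i/m_i^2\le K^{-2}$. If there is none, $(\eta_K-\eta_0)^2$ is at most 25 plus the sum of the squared lengths of the tracts of level at most $j$ that contain $0$ or $K$. By (3.2),

$$121\,v\le26+2\sum_{i\le j}4^i .$$

Hence $B^2\asymp K$, by (2.2) and (2.3).

For each $\ell\in[m_j,K]$, at least $\ell/2$ intervals $I$ of length $\ell$ satisfy $\operatorname{dist}(K,\mathbb Z\setminus I)\ge\ell/4$. None of them contains 0. For each such $I$, consider the event that it has multiplicity one and no other long tract contains $0$ or $K$. These events are disjoint, and each has probability at least $w_\ell/(2\ell)$. On each of them, $11g\ge\ell/4-5\ge\ell/5$. Therefore

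$$E[g^2;|g|\ge\sqrt K/55]\ge\sum_\ell\frac{w^{(j)}_\ell}4\Big(\frac\ell{55}\Big)^2=c\,4^j .$$

Since $n4^j\ge K$ and $B^2\asymp K$, condition (4.5) fails. By Lemma 3, $\Delta_{n,K}(P)$ does not tend to zero. ∎

## 5. Applications

Table 1 evaluates conditions (4.6) and (4.9) for several rates.

**Table 1.** *Range of asymptotic normality as $K\to\infty$, with heterozygosity bounded below*

| Rate $a_k$, for large $k$ | Uniform normality holds exactly when | Each fixed stationary population gives normality for all $n$ |
|---|---|---|
| $\gamma^k$ | $\log n=o(\sqrt K)$ | yes |
| $k^{-\beta}$, $\beta>2$ | $n=o(K^{(\beta-1)/2})$ | yes |
| $1/(k^2\log k)$ | $n=o(\sqrt K\log K)$ | yes |
| $\log\log k/(k^2\log k)$ | $n=o(\sqrt K\log K/\log\log K)$ | no |
| $k^{-\beta}$, $1<\beta\le2$ | $n=o(K^{(\beta-1)/2})$ | no |
| $1/(k\log k)$ | never | no |

Theorem 2 also shows how far the rate $K^{-1/2}\log K$ of [16] can be carried over to growing samples under geometric mixing. It is the exact worst-case order when $n\asymp K^\delta$ with $\delta\ge1$. For $0<\delta<1$ no smaller order is possible. It fails as a uniform bound when $\log n/\log K\to\infty$.

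In practice, a hypothesis $\mathcal H_K=\theta_0$ is tested in [16] with a jackknife variance. We take $\theta_0$ as given and use the delete-one estimator

$$\hat V=\frac{4(n-1)}{n(n-2)^2}\sum_{i=1}^n(\bar D_i-\mathcal T_2)^2,\qquad \bar D_i=\frac1{n-1}\sum_{j\ne i}D_{ij}.$$

Studentizing does not remove the obstruction. The argument is of the type of Bahadur and Savage [1].

**Proposition 5.** *Let $n=n_K\ge3$, and suppose that $n\sqrt K\,a_{\lceil M\sqrt K\rceil}\to\infty$ for every $M>0$. Then there are stationary populations $P^{(K)}\in\mathcal P_K(a)$ under which $(\mathcal T_2-\mathcal H_K)/\hat V^{1/2}\to-\infty$ in probability.*

*Proof.* By a diagonal argument, choose $M\to\infty$ with $M\le K^{1/4}$ and $n\sqrt K\,a_m\ge M$, where $m=\lceil M\sqrt K\rceil$. Let $w$ have the single nonzero entry $w_m=\sqrt M/(2n\sqrt K)$. Then $w_m\le a_m/2$, so $P^{(K)}=P_w$ belongs to $\mathcal P_K(a)$. By (3.1) and (3.4),

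$$n\sqrt K\,(\mathcal H_K-\tfrac12)\sim\sqrt M/2\to\infty.\tag{5.1}$$

The expected number of tracts meeting the observed sites of the sample is at most $2nKw_m/m\le M^{-1/2}$. Thus the sample is, up to $o(1)$ in total variation, a sample from the population $P_0$ with no tracts.

Under $P_0$ the $D_{ij}$ are uncorrelated, with mean $1/2$ and variance $1/(4K)$. This gives $\operatorname{Var}\mathcal T_2=1/(2Kn(n-1))$ and $E\hat V=1/(Kn(n-2))$. Hence $\mathcal T_2-1/2$ and $\hat V^{1/2}$ are $O_p(1/(n\sqrt K))$ under $P_0$, and so also under $P^{(K)}$. The result follows from (5.1). ∎

For these populations the two-sided test rejects a true null hypothesis with probability tending to one. It does so in the direction interpreted in [16] as negative selection. The hypothesis of the proposition holds for geometric rates when $\log n/\sqrt K\to\infty$. For $a_k=k^{-\beta}$ it holds when $n/K^{(\beta-1)/2}\to\infty$, which for $\beta<3$ includes samples with far fewer sequences than sites. The proof applies equally to any positive variance estimator that is $O_p(\operatorname{Var}\mathcal T_2)$ under $P_0$.

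## 6. Conclusions

When heterozygosity is bounded below, the degenerate part of $nK\mathcal T_2$ has standard deviation of order at least $\sqrt K$. Dependence at lags of smaller order is then harmless, and condition (4.6) says exactly how much is allowed at longer lags. For a fixed stationary population, the exact condition for all sample sizes is (4.9). Neither result needs a non-degenerate first projection.

The worst-case error in Theorem 2 is determined up to constants for $n\ge K$. We have not determined it when the term $n^{-1/2}$ dominates in (4.7), nor have we found the exact threshold for the size of the jackknife test. As in [16], the sequences are independent draws from a given population, so dependence through a shared genealogy is not covered.
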